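\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\begin{document}

\title{Uniform convergence bounds for positive deautoconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the algorithm of Finesso and Spreij for approximating nonnegative data, in I-divergence, by the autoconvolution of a nonnegative signal $(x_0,\dots,x_m)$. Its limit points are known to be Kuhn-Tucker points. We prove that, for normalized data, the total distance travelled by the iterates is at most $10^{5(m+1)}$, whatever the data and the starting point. From a positive starting point the iterates converge to a single Kuhn-Tucker point, with error $O(t^{-\alpha})$, where $\alpha=2000^{-(m+1)}$. No nondegeneracy is assumed. Both exponentials are necessary: we construct data for which the trajectory is exponentially long in $m$, and data for which the exponent of convergence is exponentially small in $m$.

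\medskip\noindent
\textsl{Keywords:} autoconvolution, I-divergence, alternating minimization, trajectory length, rate of convergence

\noindent
\textsl{AMS subject classification:} 93B30, 94A17, 90C26
\end{abstract}

\section{Introduction}

The inverse problem of positive autoconvolution asks for a nonnegative signal $x=(x_0,\dots,x_m)$ such that $x*x$ is close to given nonnegative data $y=(y_0,\dots,y_{2m})$. Finesso and Spreij \cite{FS} measure closeness by the I-divergence and derive an alternating minimization algorithm; an iteration of the same type appears in \cite{CL}. Their main result, \cite[Proposition 4.8]{FS}, is that limit points of the iterates $x^t$ are Kuhn-Tucker points. They conjecture that the iterates converge, and they prove this under a monotonicity hypothesis or a hypothesis on the Hessian. Their later paper \cite{FS2} gives a Kuhn-Tucker result for signals of full length.

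Convergence of related iterations has been studied extensively. Losert and Akin \cite{LA} proved it for the quadratic selection equation of population genetics, and Noll \cite{Noll} treats EM algorithms with definable likelihoods. Chen and So \cite{CS}, and Salek and Hayashi \cite{SH}, prove convergence of entropic mirror descent, boundary limits included, by a \L ojasiewicz inequality in a square root scaling. That argument can be adapted to the present algorithm, and we do not regard convergence alone as the contribution of this paper. Its constants and its exponent, however, depend on the objective function in an unspecified way. The length estimates of \cite{Josz,Kur} for gradient methods and flows are uniform in the starting point, but also concern a fixed function.

The purpose of this paper is to obtain bounds that depend on $m$ alone, and to determine their order. Normalize the data to have sum one. Let $L_m$ be the supremum of $\sum_{t\ge1}\|x^{t+1}-x^t\|_1$ over all data and starting points. Let $\alpha_m$ be the supremum of the exponents $\alpha$ such that $\|x^t-x^\infty\|_1=O(t^{-\alpha})$ for all data and all positive starting points. Theorems \ref{thm:main} and \ref{thm:lower} show that there is a constant $\chi>1$ such that, for large $m$,
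\[
\chi^m\le L_m\le 10^{5(m+1)},\qquad \chi^m\le 1/\alpha_m\le 2000^{m+1}.
\]
The upper bounds hold for every $m\ge 1$. To our knowledge none of the four inequalities was known, nor was the finiteness of $L_m$.

For the upper bounds we use the method of D'Acunto and Kurdyka \cite{DK1,DK2}, who bound gradient trajectories and \L ojasiewicz exponents of polynomials through the curve of points of least slope, the talweg; see also \cite{BDLM}. The obstacle here is that the gradient of the divergence has no bound, and no Lipschitz constant, that is uniform in the data. We overcome it by an estimate in the variables $x_j^{1/4}$ which holds after one step of the algorithm. For the lower bounds we realize systems of signed autoconvolution equations as sets of local minimizers, with only a linear increase in size. We then use two known devices: the exponentially large shadow of the Klee-Minty cube \cite{KM,GHOT}, and chains of equations with exponential order of contact, as in \cite{Kol}.

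The paper is arranged as follows. Section \ref{sec:problem} recalls the problem and the algorithm. Section \ref{sec:roots} contains the estimates in fourth root variables. Section \ref{sec:conv} proves the convergence theorem. The concluding Section \ref{sec:lower} constructs the examples that show its sharpness.

\section{Problem statement and preliminary results}\label{sec:problem}

Let $m\ge1$, $n=m+1$, and let $y\in\rr_+^{2m+1}$ be nonzero. The I-divergence of nonnegative arrays is $\ii(u\|v)=\sum_i(u_i\log(u_i/v_i)-u_i+v_i)$. The problem is to minimize
\[
\ii(x):=\ii(y\|x*x),\qquad (x*x)_k=\sum_{j+\ell=k}x_jx_\ell,
\]
over $x\in\rr^n_+$. Dividing $y$ by $\sum_k y_k$, and $x$ by the square root of this sum, changes neither the problem nor the algorithm of \cite{FS}. We therefore assume throughout that $\sum_ky_k=1$. Let $\mathcal S$ be the probability simplex in $\rr^n$. When $\ii(x)<\infty$ put
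\[
r_j(x)=\sum_{\ell=0}^m\frac{x_\ell\,y_{j+\ell}}{(x*x)_{j+\ell}},\qquad x_j^+=x_j\,r_j(x),
\]
where terms with $y_{j+\ell}=0$ are omitted.

\begin{algorithm}[\cite{FS}]\label{algo}
Start from any $x^0\in\rr_+^n$ with $\ii(x^0)<\infty$, and set $x^{t+1}=(x^t)^+$.
\end{algorithm}

The vector $x^+$ lies in $\mathcal S$ and does not change when $x$ is rescaled, so we may take $x^0\in\mathcal S$. On $\mathcal S$ one has
\begin{equation}\label{eq:grad}
\nabla_j\ii(x)=2(1-r_j(x)).
\end{equation}
Hence $x\in\mathcal S$ is a Kuhn-Tucker point if and only if $x^+=x$ and $r_j(x)\le1$ for all $j$.

Powers and roots of vectors are taken componentwise, and $|\cdot|$ is the Euclidean norm. For $u,v\in\mathcal S$ we use the standard inequalities
\begin{equation}\label{eq:pinsker}
|\sqrt u-\sqrt v|^2\le\ii(u\|v),\qquad \|u-v\|_1^2\le2\,\ii(u\|v).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $x\in\mathcal S$ with $\ii(x)<\infty$. Then
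\begin{enumerate}
\item $\ii(x)-\ii(x^+)\ge2\,\ii(x^+\|x)$;
\item $\ii(x^+\|z^+)\le\ii(x)-\ii(z)$ for every $z$ on the segment from $x$ to $x^+$;
\item $\ii(x^+)\le\log n$;
\item $(x^+*x^+)_k\ge y_k^2/n$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\by(x)_{j\ell}=x_jx_\ell\,y_{j+\ell}/(x*x)_{j+\ell}$ is symmetric, with antidiagonal sums $y_k$ and row sums $x_j^+$. For $z$ on the segment, expanding the logarithms gives the Pythagorean identities of \cite[Lemmas 3.3 and 3.5]{FS},
\begin{align*}
\ii(\by(x)\|zz^\top)&=\ii(\by(x)\|\by(z))+\ii(z)\\
&=\ii(\by(x)\|x^+x^{+\top})+2\,\ii(x^+\|z).
\end{align*}
Comparison with the case $z=x$ yields
\[
\ii(x)-\ii(z)=\ii(\by(x)\|\by(z))+2\,\ii(x^+\|x)-2\,\ii(x^+\|z).
\]
The choice $z=x^+$ gives (i). Convexity gives $\ii(x^+\|z)\le\ii(x^+\|x)$, and passing to row sums does not increase the divergence; this proves (ii). The identities with $z=x^+$ bound $\ii(x^+)$ by the mutual information of the distribution $\by(x)$, which proves (iii). Finally, both $x^+_j$ and $x^+_{k-j}$ are at least $\by(x)_{j,k-j}$. So $(x^+*x^+)_k\ge\sum_j\by(x)_{j,k-j}^2\ge y_k^2/n$.
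\end{proof}

\section{Fourth roots and level sets}\label{sec:roots}

In this section the divergence is regarded as a function of $u=x^{1/4}$. Put
\[
F(u)=\ii(u^4),\qquad G(u)=|\nabla F(u)|^2
\]
on the open set $\Omega\subset\rr^n$ where $F$ is finite. The function $F$ is analytic and has compact sublevel sets, and $G$ is rational. The critical set of $F$ is semialgebraic, so the set $\Sigma$ of critical values is finite. By \eqref{eq:grad}, $\ii(x)\in\Sigma$ for every fixed point $x$ of the algorithm.

With $\sigma=(\sum_ju_j^4)^2$, the log-sum inequality gives $F(u)\ge\sigma-1-\log\sigma\ge\sigma/2-\log2$. Consequently
\[
F(u)\le\log n\quad\Longrightarrow\quad\max_j|u_j|\le R:=(2\log 2n)^{1/8}.
\]
For $v$ in the interval $V=[\min F,\log n]$ define the least slope at level $v$,
\[
g(v)=\min\{|\nabla F(u)|:F(u)=v\}.
\]
Write $\Delta_t=\ii(x^t)-\ii(x^{t+1})$. The first lemma bounds the least slope at every level that the algorithm crosses. Its constant does not involve the data.

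\begin{lemma}\label{lem:slope}
If $t\ge1$ and $\ii(x^{t+1})\le v\le\ii(x^t)$, then $g(v)\le31\sqrt{n\Delta_t}$.
\end{lemma}

\begin{proof}
Choose $z=(1-\tau)x^t+\tau x^{t+1}$, $0\le\tau\le1$, with $\ii(z)=v$. By Lemma \ref{lem:basic}(i), (ii) and \eqref{eq:pinsker},
\[
|\sqrt{z^+}-\sqrt z|\le|\sqrt{z^+}-\sqrt{x^{t+1}}|+|\sqrt{x^{t+1}}-\sqrt z|\le(1+2^{-1/2})\sqrt{\Delta_t}.
\]
Both endpoints of the segment satisfy the bound of Lemma \ref{lem:basic}(iv). Therefore $(z*z)_k\ge((1-\tau)^2+\tau^2)y_k^2/n\ge y_k^2/(2n)$. For $k=j+\ell$ with $y_k>0$ we have $z_jz_\ell\le(z*z)_k$, and so
\[
\by(z)_{j\ell}\le y_k\sqrt{z_jz_\ell/(z*z)_k}\le\sqrt{2n\,z_jz_\ell}.
\]
Summing over $\ell$ and using $\sum_\ell\sqrt{z_\ell}\le\sqrt n$ gives $\sqrt{z_j}\,r_j(z)\le\sqrt2\,n$. At $u=z^{1/4}$ it follows from \eqref{eq:grad} that
\begin{align*}
|\partial_jF(u)|=8z_j^{3/4}|1-r_j(z)|
&=8\Big(z_j^{1/4}+\big(\sqrt{z_j}\,r_j(z)\big)^{1/2}\Big)\Big|\sqrt{z_j^+}-\sqrt{z_j}\Big|\\
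&\le18\sqrt n\,\Big|\sqrt{z_j^+}-\sqrt{z_j}\Big|.
\end{align*}
Since $18(1+2^{-1/2})<31$, the lemma follows.
\end{proof}

The second lemma shows that $g$ is seldom small. We use B\'ezout's inequality \cite{Heintz}: the degrees of the irreducible components of the complex zero set of a polynomial system add up to at most the product of the degrees of the equations. Recall also two properties of an algebraic curve of degree at most $B$. All but finitely many hyperplanes of a parallel family meet it in at most $B$ points. Its projection on a coordinate plane lies in the zero set of a nonzero polynomial of degree at most $B$.

\begin{lemma}\label{lem:talweg}
Let $B=2\cdot2000^n$. Then
\begin{enumerate}
\item $\int_V dv/g(v)\le2nRB$;
\item there is a constant $C$, depending on $y$, such that $\operatorname{dist}(v,\Sigma)\le C\,g(v)^{1+2/B}$ for all $v\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
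By Sard's theorem almost every $a\in\rr^n$ is a regular value of the map $(u,\lambda)\mapsto\lambda\nabla F(u)-\nabla G(u)$ on $\Omega\times\rr$. For such $a$ the preimage $\Gamma_a$ is a smooth curve.

To bound its degree introduce the variables $\gamma=G(u)$ and $w_k=1/(u^4*u^4)_k$, the latter for the at most $2n-1$ indices with $y_k>0$. Then
\[
\partial_jF=8u_j^3\sum_\ell u_\ell^4(1-y_{j+\ell}w_{j+\ell})
\]
has degree at most $8$ in $(u,w)$, and $G$ has degree at most $16$. Since $\partial_jw_k=-w_k^2\,\partial_j(u^4*u^4)_k$, the derivatives $\partial_jG$ have degree at most $24$. The points of $\Gamma_a$ thus solve the polynomial system
\[
\lambda\partial_jF-\partial_jG=a_j,\qquad w_k(u^4*u^4)_k=1,\qquad\gamma=G.
\]
There is one more unknown than there are equations, and the Jacobian has full rank at these points. Hence they lie on one-dimensional components of the complex zero set. The union of those components has degree at most $16\cdot24^n\cdot9^{2n-1}\le B$.

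Let $v\in V\setminus\Sigma$. A minimizer $u_{a,v}$ of $G(u)+a^\top u$ on the compact manifold $\{F=v\}$ satisfies the Lagrange condition. So it belongs to the projection of $\Gamma_a$, and
\begin{equation}\label{eq:near}
g(v)^2\le G(u_{a,v})\le g(v)^2+2R\|a\|_1.
\end{equation}

(i) Let $\Gamma$ be the part of $\Gamma_a$ where $F\le\log n$ and $G>0$. Apply the area formula on $\Gamma$, first to $F$ and then to each $u_j$. Since $|dF|\le\sqrt G\sum_j|du_j|$, we get
\[
\int_V\frac{dv}{(g(v)^2+2R\|a\|_1)^{1/2}}\le\int_\Gamma\frac{|dF|}{\sqrt G}\le\sum_j\int_\Gamma|du_j|\le2nRB.
\]
Now let $a\to0$ and use Fatou's lemma.

(ii) For each $j$ there is a nonzero polynomial $P_{a,j}$ of degree at most $B$ with $P_{a,j}(u_j,G(u))=0$ on $\Gamma_a$. We may take it real, with coefficient vector of norm one. Along some sequence $a\to0$ these polynomials converge to nonzero polynomials $P_j$.

Fix a compact semialgebraic set $\Omega_0\subset\Omega$ containing $\{F\le\log n\}$, and put
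\[
\mathcal T=\{u\in\Omega_0:P_j(u_j,G(u))=0\text{ for all }j\}.
\]
For $v\in V\setminus\Sigma$, a limit point of the $u_{a,v}$ along this sequence belongs to $\mathcal T$. By \eqref{eq:near} it satisfies $F=v$ and $G=g(v)^2$.

For small $\gamma>0$ no $P_j(\cdot,\gamma)$ vanishes identically, so $\mathcal T\cap\{G=\gamma\}$ is finite. By cell decomposition \cite{BCR} there is $\gamma_0>0$ such that $\mathcal T\cap\{0<G<\gamma_0\}$ consists of finitely many continuous semialgebraic arcs $u(\gamma)$, with $G(u(\gamma))=\gamma$. After decreasing $\gamma_0$, each $u_j(\gamma)$ is a bounded Puiseux series in $\gamma^{1/p}$ for some $p\le B$. Hence $|u'(\gamma)|\le C\gamma^{1/B-1}$, and
\[
|F(u(\gamma))-F(u(0+))|\le\int_0^\gamma\sqrt{\tau}\,|u'(\tau)|\,d\tau\le C'\gamma^{1/2+1/B}.
\]
As $F(u(0+))\in\Sigma$, this proves (ii) when $0<g(v)^2<\gamma_0$. If $g(v)=0$ then $v\in\Sigma$, and the case $g(v)^2\ge\gamma_0$ is covered by enlarging $C$.
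\end{proof}

\section{Convergence of the algorithm}\label{sec:conv}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\alpha=2000^{-(m+1)}$. For all normalized data and all starting points, the iterates of Algorithm \ref{algo} have the following properties.
\begin{enumerate}
\item One has
\[
\sum_{t\ge1}\|x^{t+1}-x^t\|_1\le\sum_{t\ge1}\sqrt{\ii(x^t)-\ii(x^{t+1})}\le10^{5(m+1)}.
\]
In particular $x^t$ converges to a fixed point $x^\infty$.
\item $\|x^t-x^\infty\|_1=O(t^{-\alpha})$ and $\ii(x^t)-\ii(x^\infty)=O(t^{-1-2\alpha})$.
\item If $x^0>0$ componentwise, then $x^\infty$ is a Kuhn-Tucker point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{lem:basic}(i) and \eqref{eq:pinsker} give $\|x^{t+1}-x^t\|_1\le\sqrt{\Delta_t}$. For $t\ge1$ we have $\ii(x^t)\in V$ by Lemma \ref{lem:basic}(iii), and Lemma \ref{lem:slope} gives
\begin{equation}\label{eq:step}
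\sqrt{\Delta_t}\le31\sqrt n\int_{\ii(x^{t+1})}^{\ii(x^t)}\frac{dv}{g(v)}.
\end{equation}
By Lemma \ref{lem:talweg}(i) the sum over $t\ge1$ is at most $124\,n^{3/2}R\cdot2000^n$. This is at most $10^{5n}$, because $124\,n^{3/2}R\le50^n$ for $n\ge2$. The limit has finite divergence, so the update is continuous there and $x^\infty$ is a fixed point.

(ii) Put $E_t=\ii(x^t)-\ii(x^\infty)$. If some $E_t$ vanishes, the sequence is constant from then on, so assume $E_t>0$ for all $t$. The value $\ii(x^\infty)$ belongs to the finite set $\Sigma$, and $2/B=\alpha$. Lemma \ref{lem:talweg}(ii) therefore gives, for small $E>0$ and some $c>0$,
\begin{equation}\label{eq:loj}
g(\ii(x^\infty)+E)\ge c\,E^{1/(1+\alpha)}.
\end{equation}
With Lemma \ref{lem:slope} this yields $E_t-E_{t+1}\ge c'E_t^p$ for large $t$, where $p=2/(1+\alpha)>1$. By convexity $E_{t+1}^{1-p}-E_t^{1-p}\ge(p-1)c'$. Hence $E_t=O(t^{-(1+\alpha)/(1-\alpha)})$, which implies the second estimate. Summing \eqref{eq:step} from $t$ onwards and using \eqref{eq:loj}, we get
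\[
\|x^t-x^\infty\|_1=O\big(E_t^{\alpha/(1+\alpha)}\big)=O\big(t^{-\alpha/(1-\alpha)}\big).
\]

(iii) Let $J_0$ be the set of $j$ such that $y_{j+\ell}>0$ for some $\ell\in\{0,\dots,m\}$. Any such $\ell$ also belongs to $J_0$. By induction, $x^t_j>0$ for all $j\in J_0$ and all $t$. If $r_j(x^\infty)>1$, then $j\in J_0$ and $x_j^t$ eventually grows geometrically, which is impossible. Thus $r_j(x^\infty)\le1$ for all $j$.
\end{proof}

By \eqref{eq:grad}, $x_j^t\nabla_j\ii(x^t)=2(x_j^t-x_j^{t+1})$. This gives a nonasymptotic form of the complementarity condition.

\begin{corollary}
For all normalized data, all starting points and all $\eps>0$, at most $2\cdot10^{5(m+1)}/\eps$ indices $t\ge1$ satisfy $\sum_jx_j^t|\nabla_j\ii(x^t)|>\eps$.
\end{corollary}

\begin{remark}
The bound in Theorem \ref{thm:main}(i) and the exponents in (ii) depend only on $m$. The constants implied in (ii) may depend on $y$ and $x^0$. The theorem does not assert that $x^\infty$ is a global minimizer; see the experiments in \cite[Section 5]{FS}.
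\end{remark}

\section{Worst case examples}\label{sec:lower}

This section shows that both exponentials in Theorem \ref{thm:main} are necessary.

\begin{theorem}\label{thm:lower}
There are constants $\chi>1$ and $m_0$ such that, for every $m\ge m_0$, the following hold.
\begin{enumerate}
\item There are strictly positive normalized data and a strictly positive starting point for which $\sum_{t\ge1}\|x^{t+1}-x^t\|_1\ge\chi^m$.
\item There are normalized data and a nonempty open set of strictly positive starting points, for each of which
\[
\liminf_{t\to\infty}\;t^{1/\chi^{m}}\,\|x^t-x^\infty\|_1>0.
\]
\end{enumerate}
\end{theorem}

\subsection{Signed equations as sets of local minimizers}

Let $\Lambda=\{N,\dots,2N-1\}$. A \emph{system} of size $N$ consists of a point $s^*\in(-1,1)^\Lambda$, a set $Z\subset\Lambda$ of \emph{frozen} indices, and a set $K\subset\Lambda+\Lambda$. Put
\begin{gather*}
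\mathcal A=\{s\in(-1,1)^\Lambda:s_i=s_i^*\text{ for }i\in Z\},\\
e_k(s)=(s*s)_k-(s^**s^*)_k\quad(k\in K),\qquad\mathcal V=\{s\in\mathcal A:e(s)=0\}.
\end{gather*}
For any $m\ge32N$ we construct data for which a copy of $\mathcal V$ consists of local minimizers of $\ii$.

Write $[i,a,b]=16i+4b+a$, and call $i$ the \emph{level}. For a small $\delta>0$, put $\mu_0=1-\delta$ and $\mu_i=\delta/N$ for $i\in\Lambda$, and set $s_0=0$. For $s\in\mathcal A$ define $x(s)\in\mathcal S$ by
\[
x(s)_{[i,a,b]}=\tfrac14\mu_i\big(1+(-1)^{a+b}s_i\big),\qquad i\in\{0\}\cup\Lambda,\quad a,b\in\{0,1\}.
\]
Let $J$ be the set of these indices; the other components are zero. Put $x^*=x(s^*)$.

Next we define weights. For $a,b\in\{0,1,2\}$ let $\pi^k_{ab}=1$ if $k\in\{0\}\cup Z$, and $\pi^k_{ab}=\one_{\{a=1\}}+\one_{\{b=1\}}$ otherwise. Let $\lambda_k=1/2$ for $k\in K$, and $\lambda_k=0$ for all other $k\notin\{0\}\cup\Lambda$. Determine $\lambda_i$, first for $i\in\Lambda$ and then for $i=0$, from
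\begin{equation}\label{eq:lambda}
\sum_{i'\in\{0\}\cup\Lambda}\mu_{i'}\lambda_{i+i'}=1.
\end{equation}
These $\lambda_i$ equal $1+O(\delta)$, with an absolute constant. Put $\rho_{[k,a,b]}=\lambda_k\pi^k_{ab}$ for $a,b\in\{0,1,2\}$, and $\rho=0$ elsewhere. The data are
\[
y_k=\rho_k\,(x^**x^*)_k.
\]

A nonnegative vector near $x(\mathcal A)$ can be written uniquely as $x=x(s)+h+\omega^2$. Here $h$ is supported in $J$ and orthogonal to the affine set $x(\mathcal A)$, and $\omega\ge0$ is supported off $J$. We use $s$ and $\nu=(h,\omega)$ as coordinates and put $f(s,\nu)=\ii(x)-\ii(x^*)$. The notation $\asymp$ means that the ratio of the two sides lies between positive constants.

\begin{lemma}\label{lem:realize}
There is an absolute constant $\delta>0$ with the following properties. The data $y$ are normalized, and $x(s)$ is a fixed point for each $s\in\mathcal V$. For every compact $\mathcal C\subset\mathcal V$, on a neighborhood of $\mathcal C\times\{0\}$,
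\begin{enumerate}
\item $f$ is analytic and $f\asymp|\nu|^2+|e(s)|^2$;
\item for all sufficiently small $d$ tangent to $\mathcal A$, the derivative of $f$ in the direction $(d,\nu)$ satisfies
\[
Df(s,\nu)(d,\nu)\ge f(s,\nu)-C\,|De(s)d-e(s)|^2;
\]
\item if $x\in\mathcal S$ and $H=|\sqrt{x^+}-\sqrt x|$, then $H\asymp|\nabla f|$, the update changes $(s,\nu)$ by $O(H)$, and $0\le f(x^+)\le f(x)-2H^2$.
\end{enumerate}
The constants in (i)--(iii) may depend on the system, on $m$ and on $\mathcal C$.
\end{lemma}

\begin{proof}
In the first three steps the constants are absolute.

\emph{Step 1: the multipliers.} Put $\hat r_j=\sum_\ell x(s)_\ell\,\rho_{j+\ell}$. On each $2\times2$ window inside $\{0,1,2\}^2$, each pattern $\pi^k$ has sum $4$ and alternating sum $0$. By \eqref{eq:lambda}, $\hat r_j=1$ for all $j\in J$ and $s\in\mathcal A$. In particular $\sum_ky_k=\sum_jx_j^*\hat r_j=1$.

For $j\notin J$ write $j=[i,a,b]$ with $a,b\in\{-1,0,1,2\}$. The levels in $\Lambda$ contribute $O(\delta)$ to $\hat r_j$. The weight $\rho$ vanishes whenever one of the last two digits in base $4$ equals $3$. Hence level $0$ contributes $\mu_0\lambda_i/4$ times the sum of $\pi^i$ over $(\{a,a+1\}\times\{b,b+1\})\cap\{0,1,2\}^2$. If $i\in\{0\}\cup\Lambda$, this set has at most two cells and misses the center, so the sum is at most $2$. Otherwise $\lambda_i\le1/2$ and the sum is at most $4$. Thus, for small $\delta$,
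\begin{equation}\label{eq:strict}
\hat r_j\le\tfrac12+O(\delta)\le\tfrac34,\qquad j\notin J.
\end{equation}

\emph{Step 2: the autoconvolution.} Identify the part of a vector at level $i$ with the polynomial $\sum_{a,b}x_{[i,a,b]}\zeta_1^a\zeta_2^b$. Convolution of vectors supported in $J$ adds levels and multiplies polynomials. With $E_\pm=(1\pm\zeta_1)(1\pm\zeta_2)$, level $i$ of $x(s)$ is $\mu_i(E_++s_iE_-)/4$.

The product $E_+E_-=(1-\zeta_1^2)(1-\zeta_2^2)$ has no terms with $a=1$ or $b=1$. It follows that, at indices where $\rho>0$, the difference $x(s)*x(s)-x^**x^*$ is
\begin{equation}\label{eq:levels}
0\ \text{ at the levels in }\{0\}\cup\Lambda,\qquad\frac{\delta^2}{16N^2}\,e_k(s)E_-^2\ \text{ at level }k\in K.
\end{equation}
For $s\in\mathcal V$ we get $r_j(x(s))=\hat r_j$, so $x(s)$ is a fixed point.

\emph{Step 3: the transversal Hessian.} For $\rho_k>0$ let $\phi_k(p)=\ii(y_k\|\rho_kp)$, and put $Q(x)=(\sum_jx_j)^2-\sum_k\rho_k(x*x)_k$. Then $f=f_1+f_2$, where
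\[
f_1=Q(x)+\sum_{k<32N}\phi_k((x*x)_k),\qquad f_2=\sum_{k\ge32N}\phi_k((x*x)_k),
\]
and the sums are restricted to $\rho_k>0$. By Steps 1 and 2, $f_1$ and its first derivatives vanish on $\nu=0$, for all $s\in\mathcal A$. Its quadratic part in $\nu$ is
\begin{equation}\label{eq:hess}
2\sum_{k<32N}\rho_k\frac{(x(s)*h)_k^2}{(x^**x^*)_k}+Q(h)+2\sum_{j\notin J}(1-\hat r_j)\omega_j^2.
\end{equation}
Let $h^i$ be level $i$ of $h$, and put $\|h\|_\mu^2=\sum_i|h^i|^2/\mu_i$.

Multiplication by $E_+$ is injective, so level $0$ contributes at least $c|h^0|^2$ to the first sum. At level $i\in\Lambda$ the denominators are $O(\mu_i)$, and $x(s)*h$ equals $\mu_0E_+h^i/4+O(\mu_i|h^0|)$. If $i\in Z$, all coefficients of $E_+h^i$ occur in the sum. If $i\notin Z$, the sum includes the coefficients at $(1,0),(1,2),(0,1),(2,1)$. These are the sums of $h^i$ along the four sides of $\{0,1\}^2$. They all vanish only for multiples of $E_-$, and $h^i$ is orthogonal to $E_-$. In both cases level $i$ contributes at least $c|h^i|^2/\mu_i-C\mu_i|h^0|^2$. The first sum in \eqref{eq:hess} is therefore at least $(c'-C\delta)\|h\|_\mu^2$.

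In $Q(h)=\sum_{j,\ell}(1-\rho_{j+\ell})h_jh_\ell$ all coefficients are bounded, and those with $j$ and $\ell$ both at level $0$ are $O(\delta)$. Also $\sum_{i\in\Lambda}|h^i|\le\sqrt\delta\,\|h\|_\mu$. Hence $|Q(h)|\le C\sqrt\delta\,\|h\|_\mu^2$. Together with \eqref{eq:strict}, this shows that \eqref{eq:hess} is positive definite once $\delta$ is a small absolute constant.

\emph{Step 4: conclusion.} By Step 3, $f_1=\nu^\top A(s,\nu)\nu$ with $A$ smooth and positive definite. Further $f_2=\Psi(P)$, where $\Psi$ has a nondegenerate minimum $\Psi(0)=0$, and $P$ collects the differences $(x*x-x^**x^*)_k$ for $k\ge32N$, $\rho_k>0$. By \eqref{eq:levels},
\[
P=\Pi e(s)+A_1(s,\nu)\nu,
\]
with $\Pi$ an injective linear map and $A_1$ smooth. This proves (i).

Let $X$ denote differentiation in the direction $(d,\nu)$, and put $\eta=|d|+|\nu|$. Then
\[
Xf_1=2f_1+O(\eta|\nu|^2),\qquad XP=P+\Pi(De\,d-e)+O(\eta|\nu|).
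\]
Also $\nabla\Psi(P)^\top P=2\Psi(P)+O(|P|^3)$, and $|P|+|\nu|=O(\sqrt f)$. Therefore $Xf\ge\frac32f-C\sqrt f\,|De\,d-e|$ when $\eta$ and $f$ are small. This implies (ii).

For (iii), note that $(s,h)$ are affine coordinates for the $x_j$, $j\in J$, and that these components are bounded away from zero. Off $J$ one has $\partial f/\partial\omega_j=4\omega_j(1-r_j)$. The $r_j$ are bounded, and $\sqrt{x_j^+}-\sqrt{x_j}=\sqrt{x_j}(\sqrt{r_j}-1)$. The first two assertions follow from \eqref{eq:grad}. The last follows from (i), Lemma \ref{lem:basic}(i) and \eqref{eq:pinsker}.
\end{proof}

It is convenient to describe systems by several sequences. Consider finitely many \emph{blocks} $s^p\in(-1,1)^{\{0,\dots,q\}}$, $q\ge1$, with some entries frozen. Consider also finitely many \emph{families} of equations, indexed by $\iota$, of the form
\begin{equation}\label{eq:blocks}
\sum_{\{p,p'\}\in\mathcal E_\iota}(s^p*s^{p'})_k=\text{a prescribed number},\qquad k\in K_\iota\subset\{0,\dots,2q\},
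\end{equation}
together with one solution. Linear relations between shifted entries of blocks, with coefficients independent of the position, have this form. One convolves each block with a new frozen block that holds the rescaled coefficients.

\begin{lemma}\label{lem:blocks}
Suppose that the sets $\mathcal E_\iota$ partition the edges of a forest on the blocks, and that no tree contains two edges of the same family. Then there is a system of size $N\le Cq$ with the same free entries and, up to a factor $2$, the same equations. The constant $C$ depends only on the forest and its partition.
\end{lemma}

\begin{proof}
Take an indeterminate $W_\iota$ for each family and one for a root of each tree. Starting from the roots, define linear forms $w_p$ by requiring $w_p+w_{p'}=W_\iota$ on the edges in $\mathcal E_\iota$.

In $w_p+w_{p'}$ the root indeterminates cancel only if $p,p'$ lie in one tree at odd distance. The result is then an alternating sum of the distinct $W_\iota$ along the path. Hence $w_p+w_{p'}=W_\iota$ only if $\{p,p'\}\in\mathcal E_\iota$. In the same way, the $w_p$ are distinct.

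Choose integer values of the indeterminates that preserve these finitely many inequations. After a translation we may assume $w_p\ge0$. Let $N=(2q+1)(1+\max_pw_p)$. Place block $p$ at the indices $N+(2q+1)w_p+\{0,\dots,q\}$, and freeze all other entries at zero. Then $(s*s)_{2N+(2q+1)W_\iota+k}$ is twice the left side of \eqref{eq:blocks}.
\end{proof}

In the two examples below the forest does not depend on $q$. For given large $m$ we take $q=\lfloor m/(32C)\rfloor$, so that $m\ge32N$. It then suffices to obtain bounds exponential in $q$.

\subsection{Long trajectories}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Take three blocks $2\gamma-1$, $2\beta-1$, $2\beta'-1$, with $\beta_q,\beta_q'$ frozen, subject to
\[
\beta_i=\gamma_{i+1}-\gamma_i/2,\qquad\beta_i'=1-\gamma_{i+1}-\gamma_i/2,\qquad0\le i<q.
\]
A solution is $\gamma_i=1/2$, $\beta_i=\beta_i'=1/4$. With four frozen blocks for the coefficients, Lemma \ref{lem:blocks} applies, and $e$ is affine on $\mathcal A$. The set $\mathcal P=x(\mathcal V)$ is an affine image of the interior of the Klee-Minty cube
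\[
0\le\gamma_0\le1,\qquad\gamma_i/2\le\gamma_{i+1}\le1-\gamma_i/2.
\]
On $\mathcal P$ one has $\gamma_i=(2N/\delta)x_{j_i}$, where $j_i=[i',0,0]$ and $i'$ is the level of $\gamma_i$. We use this formula to regard $\gamma_i$ as a linear form in $x$. Let $\mathcal L$ be the linear space parallel to $\mathcal P$. Every $d\in\mathcal L$ has $d_0=0$ and $\sum_jd_j=0$.

\emph{A long curve in $\mathcal P$.} Put $\ell_\tau=\sum_{i<q}4^i\gamma_i+4^q\tau\gamma_q$ and $\psi(\tau)=1-2|\tau|$. Maximizing $\ell_\tau$ over $\gamma_q$ leaves, up to a constant, a form of the same type with last term $4^{q-1}\psi(\tau)\gamma_{q-1}$. Repeating this, the maximum of $\ell_\tau$ for given $\gamma_0$ is a constant plus $\psi^{\circ q}(\tau)\gamma_0$. At the points $\tau_l=-1+2l/2^q$, $0\le l\le2^q$, the iterated tent map $\psi^{\circ q}$ takes the values $-1$ and $1$ alternately.

Let $T=10\log(m+1)$, and let $\bar x(\tau)$ maximize $T\ell_\tau(x)-\sum_jx_j\log x_j$ over the closure of $\mathcal P$. The entropy lies in $[0,\log(m+1)]$. Hence $\gamma_0(\bar x(\tau_l))$ is alternately at most $1/10$ and at least $9/10$. The entropy is strictly concave and has infinite slope at the relative boundary. So $\bar x$ is a continuous curve in $\mathcal P$, and
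\begin{equation}\label{eq:curve}
\sum_{j\in J}d_j\log\bar x_j(\tau)=T\ell_\tau(d),\qquad d\in\mathcal L.
\end{equation}

\emph{The algorithm follows the curve.} Run the algorithm from $x^0=\bar x(-1)$ with the data $(1-\kappa)y+\kappa\one_{\{j_q\}}$, where $\kappa>0$ is small. The symbols $x^+$, $r_j$ and $f$ still refer to $y$. The update is linear in the data, and $(x*x)_{j_q}=2x_0x_{j_q}$ for $x$ supported in $J$. Thus the iterates remain supported in $J$, and
\[
x^{t+1}=(1-\kappa)(x^t)^++\tfrac\kappa2\big(\one_{\{0\}}+\one_{\{j_q\}}\big).
\]
Define $\tau^0=-1$ and $\tau^{t+1}=\tau^t+\kappa\delta/(4^{q+1}NTx^t_{j_q})$. We stop when $\tau^t\ge1$, which takes $O(1/\kappa)$ steps. We claim that until then
\begin{equation}\label{eq:track}
x^t=\bar x(\tau^t)+O(\kappa).
\end{equation}

Fix a small compact neighborhood $U$ of $\bar x([-1,2])$ among the vectors in $\mathcal S$ supported in $J$. Suppose that all iterates before time $t$ lie in $U$. The constants below do not depend on $\kappa$ or $t$.

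Since $e$ is affine, $\sqrt f$ is comparable near $U$ to the distance from $\mathcal P$, and it is Lipschitz there. In Lemma \ref{lem:realize}(ii) we can choose $d$ with $De\,d=e$ and $|d|=O(\sqrt f)$. This gives $|\nabla f|\ge c\sqrt f$, and then $f(x^+)\le(1-c')f(x)$ by part (iii). Consequently, for $i<t$,
\[
\sqrt{f(x^{i+1})}\le\sqrt{1-c'}\sqrt{f(x^i)}+C\kappa.
\]
As $f(x^0)=0$, all iterates up to time $t$ are within $O(\kappa)$ of $\mathcal P$. In particular $r_j(x^i)=1+O(\kappa)$ for $j\in J$.

On the face of vectors supported in $J$, the function $f$ vanishes to second order along $\mathcal P$. So does its derivative in any direction $d\in\mathcal L$. By \eqref{eq:grad}, $\sum_jd_jr_j(x^i)=O(\kappa^2|d|)$. Expanding the logarithm now gives
\[
\sum_{j\in J}d_j\log\frac{x_j^{i+1}}{x_j^i}=\frac{\kappa\,d_{j_q}}{2x^i_{j_q}}+O(\kappa^2|d|)=T(\ell_{\tau^{i+1}}-\ell_{\tau^i})(d)+O(\kappa^2|d|).
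\]
Sum over $i<t=O(1/\kappa)$ and use \eqref{eq:curve}. With $\tilde x\in\mathcal P$ a point at distance $O(\kappa)$ from $x^t$, we obtain
\[
\sum_{j\in J}d_j\big(\log\tilde x_j-\log\bar x_j(\tau^t)\big)=O(\kappa|d|),\qquad d\in\mathcal L.
\]
For $d=\tilde x-\bar x(\tau^t)$ the left side is at least $|d|^2$. This proves \eqref{eq:track} at time $t$. For small $\kappa$ it also places $x^t$ in $U$, so the claim follows by induction.

The increments of $\tau^t$ are $O(\kappa)$. For small $\kappa$, the variation of $x^t_{j_0}$ over finitely many steps with $t\ge1$ therefore exceeds $2^{q-1}\delta/(2N)$.

Finally, the update is the average, with weights $y_k$, of probability vectors that are continuous in $x$ wherever $(x*x)_k>0$. It is thus jointly continuous in $(x,y)$ at points of finite divergence. The strict inequality survives a small perturbation that makes the data and the starting point strictly positive. Since $N=O(q)$, the assertion follows.
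\end{proof}

\subsection{Slow trajectories}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $q\ge4$. Take a block $\xi$ with $\xi_0=\xi_1=1/2$ frozen, and put $\xi_i=0$ for $i>q$. For each residue class modulo $4$ take four blocks $\mathsf A,\mathsf B,\mathsf C,\mathsf D$, frozen at zero outside that class. For $i$ in the class impose the \emph{copy equations}
\[
\mathsf A_i=\xi_i,\qquad\mathsf B_i=\xi_{i+3},\qquad\mathsf C_i=\xi_{i+2},\qquad\mathsf D_i=-\xi_{i+2}.
\]
When the right side is a constant, freeze the entry at that value instead. For $i\le q-2$ in the class impose also
\begin{equation}\label{eq:quad}
(\mathsf A*\mathsf B+\mathsf C*\mathsf D)_{2i}=\sum_l\big(\mathsf A_{i+4l}\mathsf B_{i-4l}+\mathsf C_{i+4l}\mathsf D_{i-4l}\big)=0.
\end{equation}
The forest consists of a star centered at $\xi$ and eight paths with three edges each, and it satisfies the hypothesis of Lemma \ref{lem:blocks}. We take for $s^*$ the point with all free entries zero. It is a solution, because all terms in \eqref{eq:quad} have positive order in the sense explained next.

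\emph{Weighted coordinates.} Let $o_0=o_1=0$ and $o_{i+2}=o_{i+1}+o_i+1$. Then $o_i+o_{i+3}=2o_{i+2}$. The differences $o_{i+1}-o_i$ are the Fibonacci numbers $0,1,1,2,3,5,\dots$

Write $\xi_2=\theta/2$ with $\theta>0$. Write every other free entry that represents $\pm\xi_i$ as $\pm\frac12\theta^{o_i}\sigma_j$, with its own variable $\sigma_j$. In \eqref{eq:quad} the terms with $l=0$ have order $2o_{i+2}$ in $\theta$. The terms with $l\ne0$ have strictly higher order, because the differences of $o$ are nondecreasing and increase strictly over any two steps.

Put $M=2o_q$ and $M'=2o_{q-1}$. Then $M-M'\ge4$ and $o_q\le M'$. The last equation, $i=q-2$ in \eqref{eq:quad}, contains only the term $\mathsf C_{q-2}\mathsf D_{q-2}$. Its residual $e_*$ is a nonzero constant times $\theta^M$ times two of the $\sigma_j$. Every other residual has the form
\[
e_k=\theta^{M_k}\tilde e_k(\theta,\sigma),\qquad M_k\le M',
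\]
with $\tilde e_k$ a polynomial. There are as many $\tilde e_k$ as variables $\sigma_j$, and $\tilde e(0,\one)=0$.

The matrix $\partial_\sigma\tilde e(0,\one)$ is invertible. Indeed, a vector in its kernel takes the same value $\dot\sigma_i$ on $\xi_i$ and on its copies, with $\dot\sigma_0=\dot\sigma_1=\dot\sigma_2=0$. It also satisfies $\dot\sigma_i+\dot\sigma_{i+3}=2\dot\sigma_{i+2}$ for $i\le q-3$, so it is zero.

Let $\mathcal H$ be the region where $\theta>0$ and where $\theta$, $|\sigma-\one|$ and $|\nu|$ are below a fixed small constant. By the implicit function theorem, $\tilde e(\theta,\cdot)$ has a zero $\sigma(\theta)=\one+O(\theta)$. Moreover, $\partial_\sigma\tilde e$ has bounded inverse on $\mathcal H$, and $|\sigma-\sigma(\theta)|\le C|\tilde e|$ there. Lemma \ref{lem:realize}(i), with $\mathcal C=\{s^*\}$, gives on $\mathcal H$
\begin{equation}\label{eq:horn}
f\ge c\,\theta^{2M},\qquad|\nu|\le C\sqrt f,\qquad|\tilde e|\le C\theta^{-M'}\sqrt f.
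\end{equation}

\emph{An invariant region.} We claim that, for small $f_0>0$, the update maps
\[
\mathcal R=\{x\in\mathcal S\cap\mathcal H:\ f\le f_0,\ f\le2\theta^{2M-1}\}
\]
into itself. The use of a ratio such as $f/\theta^{2M-1}$ follows the control functions of \cite{KMP}.

By \eqref{eq:horn}, $\theta$ is as small as we wish on $\mathcal R$, and $\tilde e$, $\sigma-\one$ and $\nu$ are $O(\theta)$. By Lemma \ref{lem:realize}(iii),
\begin{equation}\label{eq:speed}
|\theta^+-\theta|\le CH\le C'\theta^{M-1/2}.
\end{equation}
All $o_i$ with $i\le q$ are at most $M/2$. So the step changes $\sigma$ and $\nu$ by $O(\theta)$, and $x^+\in\mathcal H$. Write $f^+=f(x^+)$. If $f\le\theta^{2M-1}$, then $f^+\le f\le2(\theta^+)^{2M-1}$, as required.

Suppose that $f>\theta^{2M-1}$. Let $d$ be the variation of $s$ obtained by keeping $\theta$ fixed and varying $\sigma$ by $(\partial_\sigma\tilde e)^{-1}\tilde e$. Then $De_k\,d=e_k$ for all equations but the last, and $De_*d-e_*=O(\theta^M)$. Also $|d|+|\nu|\le C\theta^{-M'}\sqrt f=O(\theta)$. Lemma \ref{lem:realize}(ii) gives
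\[
Df(d,\nu)\ge f-C\theta^{2M}\ge f/2.
\]
Hence $H\ge c\,\theta^{M'}\sqrt f$, and so $H/f\ge c'\theta^{M'-M+1/2}\ge c'\theta^{-3}$. For small $\theta$ we conclude that
\[
\frac{f^+}{f}\le1-\frac{2H^2}{f}\le1-2c'H\theta^{-3}\le1-\frac{CH}{\theta}\le\Big(\frac{\theta^+}{\theta}\Big)^{2M-1}.
\]
This proves the claim.

\emph{The rate.} At the points with $\sigma=\sigma(\theta)$ and $\nu=0$ one has $f=O(\theta^{2M})$. For small $\theta$ these points are interior to $\mathcal R$, relative to $\mathcal S$. So $\mathcal R$ contains an open set of strictly positive starting points.

Start at one of them. By Theorem \ref{thm:main} the iterates converge to a fixed point $x^\infty$. Both $\ii(x^\infty)$ and $\ii(x^*)$ belong to the finite set $\Sigma$, and they differ by at most $f_0$. For small $f_0$ they are equal. Then \eqref{eq:horn} gives $\theta_t\to0$ and $x^\infty=x^*$.

By \eqref{eq:speed}, the increments of $\theta_t^{-(M-3/2)}$ are bounded above. Since $\theta$ is a linear function of $x-x^*$, for $t\ge1$ we get
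\[
\|x^t-x^\infty\|_1\ge c\,\theta_t\ge c'\,t^{-1/(M-3/2)}\ge c'\,t^{-1/o_q}.
\]
The numbers $o_q$ grow exponentially in $q$, which completes the proof.
\end{proof}

\begin{remark}
For the unperturbed data of the first example, $\mathcal P$ is a polytope of local minimizers whose dimension is proportional to $m$. In the second example an open set of positive starting points is attracted to a point where the Hessian, restricted to the support, is singular. Thus Kuhn-Tucker points need not be isolated, and the Hessian hypothesis of \cite[Section 4.3]{FS} can fail.
\end{remark}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:lower} determine $\log L_m$ and $\log(1/\alpha_m)$ up to constant factors; we have not tried to optimize these factors. The data in Theorem \ref{thm:lower}(ii) have zero entries. We do not know whether a better exponent holds for all strictly positive data.
\end{remark}

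\begin{thebibliography}{99}

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity, \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.

\bibitem{CS} H. Chen and A. M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035, 2026.

\bibitem{CL} K. Choi and A. D. Lanterman, An iterative deautoconvolution algorithm for nonnegative functions, \emph{Inverse Problems} 21 (2005), 981--995.

\bibitem{DK1} D. D'Acunto and K. Kurdyka, Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials, \emph{Ann. Polon. Math.} 87 (2005), 51--61.

\bibitem{DK2} D. D'Acunto and K. Kurdyka, Bounds for gradient trajectories and geodesic diameter of real algebraic sets, \emph{Bull. London Math. Soc.} 38 (2006), 951--965.

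\bibitem{FS} L. Finesso and P. Spreij, The inverse problem of positive autoconvolution, arXiv:2111.14430, 2021.

\bibitem{FS2} L. Finesso and P. Spreij, Synchronous deautoconvolution algorithm for discrete-time positive signals via I-divergence approximation, arXiv:2302.12644, 2023.

\bibitem{GHOT} B. G\"artner, C. Helbling, Y. Ota and T. Takahashi, Large shadows from sparse inequalities, arXiv:1308.2495, 2013.

\bibitem{Heintz} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, \emph{Theoret. Comput. Sci.} 24 (1983), 239--277.

\bibitem{Josz} C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, arXiv:2303.03534, 2023.

\bibitem{KM} V. Klee and G. J. Minty, How good is the simplex algorithm?, in \emph{Inequalities III}, Academic Press, 1972, 159--175.

\bibitem{Kol} J. Koll\'ar, An effective \L ojasiewicz inequality for real polynomials, \emph{Period. Math. Hungar.} 38 (1999), 213--221.

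\bibitem{Kur} K. Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, \emph{Ann. of Math.} 152 (2000), 763--792.

\bibitem{LA} V. Losert and E. Akin, Dynamics of games and genes: discrete versus continuous time, \emph{J. Math. Biol.} 17 (1983), 241--251.

\bibitem{Noll} D. Noll, Convergence of the EM algorithm via proximal techniques, preprint.

\bibitem{SH} F. Salek and M. Hayashi, Relative-entropy geometry and convergence in nonconvex wiretap optimization, arXiv:2610.18785, 2026.

\end{thebibliography}

\end{document}
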